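# Generic Finite Termination and Smoothed Complexity of a Lagrangian Dual Algorithm for Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuan, Apkarian and Nakashima proved that branch and bound with Lagrangian dual bounds converges in the limit for Bilinear Matrix Inequality (BMI) problems, with branching on the complicating variables only. We replace their constant multiplier by a polynomial of low degree in these variables. Each bound remains one Linear Matrix Inequality (LMI) problem, which we assume is solved exactly. For BMI problems with bounded variables, two results are proved. First, the algorithm solves the problem exactly in finitely many iterations, unless the cost vector and a scalar shift of the constraint lie on an algebraic hypersurface. Secondly, let these data of a feasible problem be randomly perturbed with magnitude $\sigma$, and fix the number of complicating variables. Then, with probability at least $1-p$, the number and size of the LMI problems are polynomial in the dimensions, $1/\sigma$ and $1/p$. No constraint qualification or second order condition is assumed. Examples show that both results fail for constant multipliers, and that the exceptional set cannot be removed.

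## 1 Introduction

We consider the BMI problem in the variables $u=(x,y)\in\mathbb R^n\times\mathbb R^m$,

$$f^*=\min\ \langle c,u\rangle\ :\quad u\in U:=[-1,1]^k,\quad k=n+m,\tag{1}$$

$$A(u):=A_{00}+\sum_{i=1}^n x_iA_{i0}+\sum_{j=1}^m y_jA_{0j}+\sum_{i=1}^n\sum_{j=1}^m x_iy_jA_{ij}\preceq\eta I,\tag{2}$$

where $n,m\ge1$ and the $A_{ij}$ are symmetric matrices of order $N$. LMI constraints are included as diagonal blocks. In control applications, $-\eta$ is the margin with which a strict inequality is imposed. The problem is convex once the complicating variable $x$ is fixed, and $n$ is often much smaller than $m$ and $N$. It is NP-hard already for $n=1$, since it includes minimizing a product of two linear functions over a polytope [15].

Tuan, Apkarian and Nakashima [23] gave a branch and bound (BB) algorithm that partitions only the $x$-space and computes each Lagrangian bound by one LMI problem. Their main theorem says that the algorithm can run forever only when its tolerance $\varepsilon$ is zero, and that it then converges to the global minimum. The general theory of such methods for partly convex problems [3, 10, 24] is likewise asymptotic. Kannan and Barton [13] showed that bounds in a reduced branching space may be accurate to first order only. This leads to the cluster effect [9], in which the number of rectangles near a minimizer grows like a power of $1/\varepsilon$.

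Finite termination is known in other settings. There are finite BB methods for concave and quadratic programs with linear constraints [6, 20]. The moment hierarchy converges finitely for generic polynomial programs [16]; see [25] for bounds on the order required. Its matrix version [11, 19] converges finitely under nondegeneracy, strict complementarity and second order sufficiency [12]. These hierarchies use monomials of growing degree in all $n+m$ variables. Smoothed polynomial bounds, in the sense initiated in [21], are known for quasi-concave minimization of low rank over certain polytopes [14]. To our knowledge, neither generic finite termination nor a smoothed polynomial bound for exact solution was known for a BB method for BMI problems.

In this paper both are obtained by letting the multiplier depend polynomially on $x$. The resulting algorithm converges for all data. For every $A$, it is finite even at $\varepsilon=0$ when $(c,\eta)$ lies outside an algebraic hypersurface. When $(c,\eta)$ is perturbed with magnitude $\sigma$ as specified in Section 4, it finds the exact minimizer, with probability at least $1-p$, in

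$$O\left(n\Big(\frac{9000\,nk^2}{\sigma^2p^2}\Big)^{n}\Big((N+k)^4+\log\frac1{\sigma p}\Big)\right)$$

iterations. This is a tail bound of the kind used in [2]. It involves no tolerance and no condition number, and the matrices $A_{ij}$ are not perturbed. As in [23], LMI problems are assumed to be solved exactly.

Parameter-dependent solutions of LMIs and their sum of squares relaxations are established tools [4, 11, 19], and Oishi [17] combined such solutions with subdivision. Generic quadratic growth in semialgebraic optimization is also known [8]. Our Lemma 4 combines Clarke's observation that almost every right-hand side is calm [7] with the contact set argument of Aleksandrov and Bakel'man; see [22] for its parabolic form. The main new steps are Propositions 1 and 2. The first prevents clustering without subdividing or shrinking the range of $y$. The second builds an exact local multiplier from the derivative of a primal-dual solution with respect to the cost.

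Section 2 introduces the dual bound and Section 3 the algorithm. The main theorem is proved in Section 4, and Section 5 contains examples.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding scalar product, and $\|\cdot\|$ for the operator norm. Also $t_+=\max\{t,0\}$ and $\phi(u)=\lambda_{\max}(A(u))$. For a multi-index $\beta$, $|\beta|$ is its degree. We use three standard facts [5]: first order formulas define semialgebraic sets; a semialgebraic null set lies in the zero set of a nonzero polynomial; and a semialgebraic map is $C^1$ outside such a zero set.

## 2 The BMI problem and its polynomial dual

In [23], $y$ ranges over $\mathbb R^m_+$ under a regularity assumption (R): for every $x$ there is $Z\succeq0$ such that all coefficients of $y$ in $\langle c,u\rangle+\mathrm{Tr}(ZA(u))$ are positive. By compactness, finitely many $Z$ serve all $x$. Hence $\sum_jy_j\le C_1\langle c,u\rangle+C_2$ at feasible points, with positive constants that are locally uniform in $(c,\eta)$. The feasible point that starts the algorithm of [23] therefore confines all minimizers to a box. We take such a box as given, and rescale it to obtain (1).

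After scaling $A$, we assume throughout that

$$\|A(u)\|\le1\quad(u\in U),\qquad |\eta|\le1.\tag{3}$$

Since $\sum_jt_jA_{ij}=\frac14\sum_{a,b=\pm1}ab\,A(ae_i,bt)$, this gives

$$\Big\|\sum_jt_jA_{ij}\Big\|\le\|t\|_\infty,\qquad t\in\mathbb R^m,\quad i=1,\dots,n.\tag{4}$$

Feasibility is equivalent to $F(u)\preceq0$, where

$$F(u)=\mathrm{diag}\big(A(u)-\eta I,\ u_1-1,\ -u_1-1,\ \dots,\ u_k-1,\ -u_k-1\big)$$

has order $N'=N+2k$.

Let $M\subset X:=[-1,1]^n$ be a rectangle with centre $o$ and half-edges $\delta_i>0$. Put $s_i=(x_i-o_i)/\delta_i$ and $\delta=\max_i\delta_i$. For even $d$, let $T_d^{N'}$ be the cone of matrices

$$\sum_{I\subset\{1,\dots,n\}}P_I(x)P_I(x)^T\prod_{i\in I}(1-s_i^2),$$

where the $P_I$ are polynomial matrices with $N'$ rows and each term has degree at most $d$. Write $T_d$ for the scalar version. Then $T_dT_{d'}\subset T_{d+d'}$, and

$$1\pm s^\beta\in T_d\qquad(|\beta|\le d).\tag{5}$$

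To see (5), split $\beta=\beta'+\beta''$ with $|\beta'|,|\beta''|\le d/2$. We have

$$2(1\pm s^\beta)=(s^{\beta'}\pm s^{\beta''})^2+(1-s^{2\beta'})+(1-s^{2\beta''}),$$

and the last two terms telescope into squares of monomials times factors $1-s_i^2$.

Fix an even $d\ge4$. Let $\mathcal V$ be the space of polynomials that are affine in $y$ and of degree at most $d+2$ in $x$. Let $\mathcal C\subset\mathcal V$ be the cone of polynomials

$$\sum_{j=1}^m\big[a_j^+(x)(1+y_j)+a_j^-(x)(1-y_j)\big]-\mathrm{Tr}(Z(x)F(u)),\qquad a_j^\pm\in T_{d+2},\quad Z\in T_d^{N'}.\tag{6}$$

Note that $T_{d+2}\subset\mathcal C$. Our dual bound is

$$\psi_M=\sup\{\gamma:\ \langle c,u\rangle-\gamma\in\mathcal C\}.\tag{7}$$

Membership in (7) certifies that the Lagrangian with multiplier $Z(x)$ is at least $\gamma$ on $M\times[-1,1]^m$.

The multipliers of [23] are constant, apart from positive semidefinite multiples of $1\pm s_i$ on blocks that do not contain $x$. Their Lagrangian minus $\gamma$ is a combination of $1$ and the $1+y_j$ with affine coefficients nonnegative on $M$. By (5), the bound $\psi_M$ is at least as large as theirs.

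Call a linear functional $L$ on $\mathcal V$ *admissible* if $L[1]=1$ and $L\ge0$ on $\mathcal C$. We apply $L$ to vectors and matrices entrywise.

**Lemma 1** *The bound (7) is the value of the LMI problem*

$$\psi_M=\min\{\langle c,L[u]\rangle:\ L\text{ admissible}\},\tag{8}$$

*with $\min\emptyset=+\infty$. It is at most the cost of any feasible point with $x\in M$. Every admissible $L$ satisfies*

$$|L[s^\beta]|\le1,\qquad |L[s^\beta y_j]|\le1\qquad(|\beta|\le d+2).\tag{9}$$

**Proof:** Put $g_I=\prod_{i\in I}(1-s_i^2)$, and let $b_l$ be the vector of monomials in $s$ of degree at most $l$, empty if $l<0$. Nonnegativity on $\mathcal C$ means

$$L[g_I\,b_lb_l^T\otimes F]\preceq0,\qquad L[g_I(1\pm y_j)\,b_{l+1}b_{l+1}^T]\succeq0,\qquad l=d/2-|I|,$$

for all $I$ and $j$. These are LMIs in $L$.

By (5) and the identity

$$2(1\pm s^\beta y_j)=(1+s^\beta)(1\pm y_j)+(1-s^\beta)(1\mp y_j),$$

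the cone $\mathcal C$ contains $1\pm s^\beta$ and $1\pm s^\beta y_j$ for $|\beta|\le d+2$. This proves (9), so the admissible set is compact. It also shows that $1$ is interior to $\mathcal C$.

The inequality $\le$ in (8) is immediate. If $\gamma>\psi_M$, separate $\langle c,u\rangle-\gamma$ from $\mathcal C$ by a nonzero functional. This functional is positive at $1$, and normalizing it gives an admissible $L$ of cost at most $\gamma$. Hence (8) holds. Finally, evaluation at a feasible point with $x\in M$ is admissible. □

The next lemma shows that weighted means under $L$ are nearly feasible. For $\hat y\in[-1,1]^m$, put

$$\mu_l=\max\{|L[s^\beta(y_j-\hat y_j)]|:\ |\beta|\le l,\ 1\le j\le m\}.$$

**Lemma 2** *Let $L$ be admissible and $w=(1\pm s^\beta)/2$, with $|\beta|\le l\le d$. If $L[w]=0$, then $L[wu]=0$. Otherwise $u^w=L[wu]/L[w]$ lies in $M\times[-1,1]^m$, and*

$$L[w]\,(\phi(u^w)-\eta)_+\le2n\delta\mu_{l+1}.\tag{10}$$

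**Proof:** By (5), $w\in T_d$. Thus $L[w(1\pm s_i)]\ge0$ and $L[w(1\pm y_j)]\ge0$, which gives the assertions preceding (10). Also $L[wA(u)]\preceq\eta L[w]I$. Since $L[w(x_i-x_i^w)]=0$,

$$L[wA(u)]-L[w]A(u^w)=\sum_{i,j\ge1}L[w(x_i-x_i^w)(y_j-\hat y_j)]\,A_{ij}.$$

As a polynomial in $s$, $w(x_i-x_i^w)$ has degree at most $l+1$, and the absolute values of its coefficients sum to at most $2\delta$. Each scalar on the right is therefore at most $2\delta\mu_{l+1}$ in absolute value. Now apply (4). □

## 3 A branch and bound method

Rectangles will be obtained from $X$ by bisecting a longest edge, with ties broken by the lowest index. Such a rectangle has $\delta=2^{-\ell}$ for an integer $\ell\ge0$, called its *level*. At level $\ell$ we use

$$d=\text{the least even integer with }d\ge4\text{ and }2^d\ge\ell.\tag{11}$$

Thus $d=4$ up to level 16, and $d\le6$ up to level 64.

**Algorithm**

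- *Initialization.* Choose $\varepsilon\ge0$. Put $\mathcal S_1=\mathcal P_1=\{X\}$ and $\nu=1$.
- *Step 1.* For each $M\in\mathcal P_\nu$, solve (8). If it has a solution $L$, put $u_M=L[u]$.
- *Step 2.* Let $\mathcal R_\nu=\{M\in\mathcal S_\nu:\psi_M<+\infty\}$. If $\mathcal R_\nu$ is empty, stop and report infeasibility.
- *Step 3.* Select $M_\nu\in\mathcal R_\nu$ with the smallest bound. If $\phi(u_{M_\nu})\le\eta+\varepsilon$, stop and return $u_{M_\nu}$.
- *Step 4.* Bisect $M_\nu$, and let $\mathcal P_{\nu+1}$ consist of its halves.
- *Step 5.* Put $\mathcal S_{\nu+1}=(\mathcal R_\nu\setminus\{M_\nu\})\cup\mathcal P_{\nu+1}$, increase $\nu$ by one, and return to Step 1.

By Lemma 1, no feasible point is discarded, so

$$\langle c,u_{M_\nu}\rangle=\psi_{M_\nu}\le f^*.\tag{12}$$

A returned point lies in $U$, violates (2) by at most $\varepsilon$, and costs at most $f^*$. When $\varepsilon=0$, it is an exact global minimizer.

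## 4 Finite global convergence

We first analyse the algorithm under two conditions, (G) and (D). We then prove that both hold for almost all $(c,\eta)$, with estimates for their constants.

The first condition concerns a feasible point $u^*=(x^*,y^*)$ and constants $K\ge\alpha\ge0$:

$$\textbf{(G)}\qquad\langle c,u-u^*\rangle+K(\phi(u)-\eta)_+\ge\alpha|u-u^*|^2\qquad(u\in U).$$

It implies that $u^*$ is a minimizer, and the only one if $\alpha>0$.

**Proposition 1** *Assume (G) with $\alpha>0$, and put $\kappa=K/\alpha$. Every selected rectangle $M$ of level $\ell$ satisfies*

$$|u_M-u^*|\le6n\kappa2^{-\ell}.$$

*At most $n(14n\kappa)^n$ rectangles of each level are selected.*

**Proof:** Let $L$ be the computed solution of (8). Take $\hat y=y^*$ and put $\theta=4n\kappa\delta$. For $|\beta|\le l\le d$, let $w_\pm=(1\pm s^\beta)/2$.

Apply (G) at $u^{w_\pm}$, multiply by $L[w_\pm]$ and add, omitting any term with $L[w_\pm]=0$. The cost terms sum to $\psi_M-f^*\le0$. By (10),

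$$\sum_\pm L[w_\pm]\,|u^{w_\pm}-u^*|^2\le\theta\mu_{l+1}.$$

Since $s^\beta=w_+-w_-$ and $L[w_+]+L[w_-]=1$, the Cauchy–Schwarz inequality yields

$$|L[s^\beta(u-u^*)]|^2\le\theta\mu_{l+1}.$$

In particular,

$$|u_M-u^*|^2\le\theta\mu_1,\qquad \mu_l^2\le\theta\mu_{l+1}\quad(1\le l\le d).$$

By (9), $\mu_{d+1}\le2$, and $2/\theta\le2^\ell$ because $\kappa\ge1$. Iterating and using (11), we obtain

$$\mu_1/\theta\le(\mu_{d+1}/\theta)^{2^{-d}}\le2^{\ell2^{-d}}\le2.$$

Hence $|u_M-u^*|\le\sqrt2\,\theta\le6n\kappa\delta$.

The rectangles of level $\ell$ belong to $n$ grids, each with edges at least $\delta$. A selected rectangle contains the $x$-part of $u_M$, so it meets the cube $\|x-x^*\|_\infty\le6n\kappa\delta$. Each grid has at most $(12n\kappa+2)^n\le(14n\kappa)^n$ such cells. □

A *multiplier* at a feasible point $u$ is a matrix $Z$ such that

$$Z\succeq0,\qquad F(u)Z=0,\qquad c+\nabla_u\mathrm{Tr}(ZF(u))=0.\tag{13}$$

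The second condition is stated for fixed $\eta$.

**(D)** For each cost $c'$ near $c$, there are a minimizer $u(c')$ and a square matrix $G(c')$ such that $G(c')G(c')^T$ is a multiplier at $u(c')$ for the cost $c'$. Both maps are differentiable at $c$.

**Proposition 2** *Assume (D), and put $u^*=u(c)$. Let $B\ge N'$ bound the absolute values of the entries of $G(c)$ and of the first derivatives of $u$ and $G$ at $c$. There is $r\in[B^{-C_0},1]$, with $C_0$ an absolute constant, having the following property. If $\|x-x^*\|_\infty\le r$ on $M$, and $L$ is admissible with $\langle c,L[u]\rangle\le f^*$, then $L[u]$ is feasible.*

**Proof:** Write $G=G(c)$, $v=u-u^*=(\xi,\zeta)$, and

$$F(u)=F_0+F_1(v)+F_2(v),$$

where $F_0\preceq0$, $F_1$ is linear, and $F_2$ is bilinear in $(\xi,\zeta)$. Define the symmetric matrix $H$ by $\frac12v^THv=\langle G,F_2(v)G\rangle$. By (13), $F_0G=0$ and $\langle c,v\rangle+\langle G,F_1(v)G\rangle=0$. Thus, for every matrix $V$ of order $N'$,

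$$\langle c,v\rangle+\langle G+V,F(u)(G+V)\rangle=Q(v,V)+2\langle V,F_2(v)G\rangle+\langle V,(F_1(v)+F_2(v))V\rangle,\tag{14}$$

where

$$Q(v,V)=\tfrac12v^THv+2\langle V,F_1(v)G\rangle+\langle V,F_0V\rangle.$$

*A correction depending on all variables.* Put $J=-u'(c)$. Optimality gives $\langle c'-c,u(c')-u(c)\rangle\le0$, so $e^TJe\ge0$ for every $e$.

Let $\dot u=-Je$ and $\dot G=G'(c)e$. Differentiate the stationarity equation and the equation $F(u(c'))G(c')=0$ in the direction $e$. This gives

$$\langle e,v\rangle+\dot u^THv+2\langle\dot G,F_1(v)G\rangle=0\quad\text{for all }v,\qquad F_1(\dot u)G+F_0\dot G=0.$$

The second equation, together with the first at $v=\dot u$, shows that

$$\langle\dot G,F_0\dot G\rangle=\tfrac12\big(\langle e,\dot u\rangle+\dot u^TH\dot u\big).$$

Consequently,

$$Q(v,\dot G)=\tfrac12(v-\dot u)^TH(v-\dot u)-\langle e,v\rangle+\tfrac12\langle e,\dot u\rangle.$$

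Put $\tau=1/(1+\|H\|)$. Given $v$, choose $e=-(J+\tau I)^{-1}v$, and denote the resulting $\dot G$ by $\Gamma v$. Then $v-\dot u=-\tau e$, and

$$Q(v,\Gamma v)=\tfrac{\tau^2}2e^THe+\tau|e|^2+\tfrac12e^TJe\ge\tfrac\tau2|e|^2\ge a|v|^2,\qquad a=\frac{\tau}{2(1+\|J\|)^2}.\tag{15}$$

*Removing the dependence on $y$.* Define a matrix $D$ of order $m$ by

$$\langle Dz,\zeta\rangle=2\langle\Gamma(0,z),F_1(0,\zeta)G\rangle.$$

Since $F_2(0,z)=0$ and $F_0\preceq0$, (15) gives $\langle Dz,z\rangle\ge a|z|^2$. Hence $D$ is invertible and $\|D^{-1}\|\le1/a$.

In (14), substitute

$$V(\xi)=\Gamma\big(\xi,\,z_1(\xi)+z_2(\xi)\big),$$

where $z_1$ is linear and $z_2$ is homogeneous quadratic. The result is a polynomial

$$P(\xi,\zeta)=P_0(\xi)+\langle P_1(\xi),\zeta\rangle$$

of degree at most five in $\xi$, with no terms of total degree below two.

The linear part of $P_1$ is $Dz_1$ plus terms involving neither $z_1$ nor $z_2$. Its quadratic part is $Dz_2$ plus terms not involving $z_2$. Choose first $z_1$ and then $z_2$ so that both parts vanish.

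The part of $P$ of total degree two is $Q((\xi,\zeta),\Gamma(\xi,z_1(\xi)))$. By the choice of $z_1$, it is independent of $\zeta$; call it $q(\xi)$. Evaluating it at $\zeta=z_1(\xi)$ and using (15) gives $q(\xi)\ge a|\xi|^2$. With $y_0=1$, we have obtained

$$P=q(\xi)+\sum_{3\le|\beta|\le5}\ \sum_{j=0}^m b_{\beta j}\,\xi^\beta y_j.\tag{16}$$

Put $b=\sum|b_{\beta j}|$ and $r=a/(1+b)$, so that $r\le1$. The construction uses a fixed number of products and sums of arrays of size $B^{O(1)}$. It uses two inverses, of norms at most $1/\tau$ and $1/a$. By (3), all quantities involved, including $1/\tau$, $1/a$ and $b$, are at most $B^{O(1)}$. Thus $r\ge B^{-C_0}$.

*Applying $L$.* The matrix $(G+V(\xi))(G+V(\xi))^T$ belongs to $T_4^{N'}$. The left side of (14) therefore gives

$$L[P]\le\langle c,L[u]\rangle-f^*\le0.$$

Since $q-a|\xi|^2$ is a sum of squares, $L[q]\ge aL[|\xi|^2]$.

For a term of the sum in (16), write $\xi^\beta=\xi_i\xi_{i'}\xi^{\beta'}$ with $1\le|\beta'|\le3$. Each coordinate of $\xi$ is affine in $s$, with coefficients whose absolute values sum to at most $r$. The same bound on the coefficients holds for $\xi^{\beta'}$, so $r\pm\xi^{\beta'}\in T_4$ by (5). Also $|\xi|^2\pm\xi_i\xi_{i'}\in T_2$. Hence all eight products

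$$(|\xi|^2\pm\xi_i\xi_{i'})(r\pm\xi^{\beta'})(1\pm y_j)$$

belong to $\mathcal C$. Averaging the four whose signs have a prescribed product gives $r|\xi|^2\pm\xi^\beta y_j\in\mathcal C$. It follows that

$$0\ge L[P]\ge(a-rb)\,L[|\xi|^2].$$

As $a>rb$, we conclude that $L[\xi_i^2]=0$ for all $i$.

The two nonnegative numbers $L[\xi_i^2(1\pm y_j)]$ then sum to zero, so both vanish. Since $L[(\xi_i+t)^2(1\pm y_j)]\ge0$ for every real $t$, we get $L[\xi_i]=L[\xi_iy_j]=0$. Therefore $L[x_iy_j]=L[x_i]L[y_j]$, and $F(L[u])=L[F(u)]\preceq0$. □

We now turn to the validity of (G) and (D). The first step is the usual passage from an exact penalty to a multiplier.

**Lemma 3** *If (G) holds, possibly with $\alpha=0$, there is a multiplier at $u^*$ of trace at most $\|c\|_1+3K$.*

**Proof:** On $U-u^*$, consider the convex function

$$\chi(v)=\langle c,v\rangle+\max_{W\succeq0,\ \mathrm{Tr}W\le K}\mathrm{Tr}\big(W(A(u^*)-\eta I+A'(u^*)v)\big).$$

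We have $\chi(0)=0$, and (G) gives $\chi(v)\ge-O(|v|^2)$. By convexity, $\chi\ge0$. The minimax theorem provides a single $W$ for which the expression is nonnegative for all $v\in U-u^*$. Taking $v=0$ shows that $(A(u^*)-\eta I)W=0$.

The vector $g=c+\nabla\mathrm{Tr}(WA)(u^*)$ thus satisfies $\langle g,v\rangle\ge0$ on $U-u^*$. Give the constraints $u_l-1\le0$ and $-u_l-1\le0$ the multipliers $(-g_l)_+$ and $(g_l)_+$. Together with $W$, they satisfy (13).

The function $\mathrm{Tr}(WA)$ is bounded by $K$ on $U$ and is affine in each of $x$ and $y$. Its gradient therefore has $\ell_1$-norm at most $2K$, which gives the trace bound. □

Our perturbation model is the following.

**(P)** Let $\bar c\in[-1,1]^k$, $0<\sigma\le1$ and $[\bar\eta,\bar\eta+\sigma]\subset[-1,1]$, and suppose the problem is feasible for $\eta=\bar\eta$. The cost $c$ is Gaussian with mean $\bar c$ and covariance $\sigma^2I$. Independently, $\eta$ is uniform on $[\bar\eta,\bar\eta+\sigma]$.

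**Lemma 4** *Under (P), for $0<p<1$, condition (G) holds with probability at least $1-p/2$ for*

$$\alpha=\frac{\sigma p}{16k},\qquad K=\frac{40k}{\sigma p}.$$

**Proof:** For $b\in\mathbb R^k$ and $\eta\ge\bar\eta$, put

$$h(b,\eta)=\min\{\langle b,u\rangle-\alpha|u|^2:\ u\in U,\ \phi(u)\le\eta\}.$$

Call $(b,\eta)$ *calm* if $h(b,\eta+t)\ge h(b,\eta)-Kt$ for all $t\ge0$.

The function $-h(b,\cdot)$ is nondecreasing, and its Stieltjes measure has mass at most $2\|b\|_1+\alpha k$. A value of $\eta$ that is not calm lies in an open interval whose mass exceeds $K$ times its length. Every finite family of intervals has a subfamily with the same union and overlap at most two. The values that are not calm therefore have Lebesgue measure at most $2(2\|b\|_1+\alpha k)/K$.

Let $(b,\eta)$ have the distribution in (P). The mean of $\|b\|_1$ is at most $2k$, so calmness fails with probability at most $10k/(K\sigma)=p/4$.

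Now fix $\eta$. Let $\hat u(b)$ be the lexicographically least minimizer defining $h(b,\eta)$, and put $\Phi(b)=b-2\alpha\hat u(b)$. If $(b,\eta)$ is calm, then for all $u\in U$,

$$\langle b,u\rangle-\alpha|u|^2\ge\langle b,\hat u\rangle-\alpha|\hat u|^2-K(\phi(u)-\eta)_+.$$

This is precisely (G) for $c=\Phi(b)$ and $u^*=\hat u(b)$.

Optimality gives $\langle\hat u(b)-\hat u(b'),b-b'\rangle\le0$, so $|\Phi(b)-\Phi(b')|\ge|b-b'|$. Thus $\Phi$ is injective. Being semialgebraic, it is $C^1$ on an open set of full measure, and there $|\det\Phi'|\ge1$.

Let $\rho$ be the Gaussian density in (P). Since $|\Phi(b)-b|\le2\alpha\sqrt k$,

$$\rho(\Phi(b))\ge\rho(b)\Big(1-\frac{2\alpha\sqrt k\,|b-\bar c|}{\sigma^2}-\frac{2\alpha^2k}{\sigma^2}\Big).$$

The mean of $|b-\bar c|$ is at most $\sigma\sqrt k$. If $E_\eta$ is the set of $b$ for which $(b,\eta)$ is calm, a change of variables gives

$$\int_{\Phi(E_\eta)}\rho\ \ge\ \int_{E_\eta}\rho-\frac{4\alpha k}\sigma\ =\ \int_{E_\eta}\rho-\frac p4.$$

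Averaging over $\eta$ completes the proof. □

Let $\Omega$ be the set of pairs $(c,\eta)$ for which the minimizer is unique and has a multiplier. On $\Omega$, let $u(c,\eta)$ be this minimizer. Let $G(c,\eta)$ be the positive semidefinite square root of its multiplier of least Frobenius norm, which is unique because the multipliers form a closed convex set. The set $\Omega$ and the map $(u,G)$ are semialgebraic.

Lemmas 3 and 4, with $p\to0$, show that $\Omega$ contains almost every pair for which the problem is feasible. Consequently, there is a nonzero polynomial $\Pi(c,\eta)$ such that every such pair with $\Pi\ne0$ is interior to $\Omega$, with $(u,G)$ of class $C^1$ near it. **At these pairs the minimizer is unique and (D) holds.**

It remains to estimate $B$. Put

$$\Lambda=(N+k)^4+\log\frac1{\sigma p}.$$

**Lemma 5** *Under (P), with probability at least $1-p$, condition (G) holds with the constants of Lemma 4, and (D) holds with $\log B=O(\Lambda)$. The implied constant is absolute.*

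**Proof:** We use the following consequence of quantifier elimination ([18]; [1, Theorem 14.16]). Suppose a subset of $\mathbb R$ is defined by a formula with two quantifier blocks, each of at most $a$ variables, and a bounded number of real polynomials of bounded degree. Then it is a union of at most $2^{O(a^2)}$ points and intervals, whatever the coefficients.

Let $g$ be an entry of $(u,G)$. Fix $\eta$, a real $\lambda$, and all coordinates of $c$ except $c_l$. The condition that $(c,\eta)\in\Omega$ and $g=\lambda$ says that there exist a feasible $u$ and a matrix $G\succeq0$ such that:

- $G^2$ is a multiplier at $u$, and the chosen entry equals $\lambda$;
- every feasible $u'\ne u$ has larger cost;
- every multiplier $RR^T$ at $u$ satisfies $|RR^T|^2\ge|G^2|^2$.

Express semidefiniteness by factorizations, using existential factors for $u$ and $G$ and a universal factor for $u'$. Merge each system of equations by summing squares. The result is a formula of the stated type with $a=O(N'^2)$. Each level set of $c_l\mapsto g$ therefore consists of at most $\Delta=2^{O(N'^4)}$ points and intervals.

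Apart from finitely many points, the domain of this function splits into finitely many intervals on which it is $C^1$ and either constant or strictly monotone. With $R_0=2\sqrt K$, a change of variables gives

$$\int_{\{|g|\le R_0\}}\Big|\frac{\partial g}{\partial c_l}\Big|\,dc_l=\int_{-R_0}^{R_0}\#\{c_l:g=\lambda\}\,d\lambda\le2R_0\Delta.$$

The density of $c_l$ is at most $1/(2\sigma)$. By Fubini's theorem and Markov's inequality,

$$\sum_{g,l}\Big|\frac{\partial g}{\partial c_l}\Big|\,\mathbf 1_{\{|g|\le R_0\}}\le\frac{4k(k+N'^2)R_0\Delta}{\sigma p}\tag{17}$$

with probability at least $1-p/4$. Markov's inequality also gives $\|c\|_1\le K$ with probability at least $1-p/4$.

Intersect these two events with that of Lemma 4 and with the almost sure event $\Pi\ne0$. By Lemma 3, the least multiplier then has norm at most $4K$. Hence every entry of $(u,G)$ is at most $R_0$ in absolute value, and all indicators in (17) equal one. We may take $B$ to be the right side of (17). □

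We can now state the main result.

**Theorem 1** *Consider (1)–(2) under the normalization (3), with the LMI problems (8) solved exactly.*

*(a) For all $(c,\eta)$ and $0<\varepsilon\le1$, the algorithm stops within $(4n/\varepsilon)^n$ iterations. If $\varepsilon=0$ and it does not stop, then the problem is feasible, $\psi_{M_\nu}\to f^*$, and every cluster point of $u_{M_\nu}$ is a global minimizer.*

*(b) There is a nonzero polynomial $\Pi$, depending only on $A$, such that the algorithm with $\varepsilon=0$ stops whenever $\Pi(c,\eta)\ne0$. It returns an exact global minimizer or correctly reports infeasibility.*

*(c) Fix $\eta$. Suppose the feasible set $S$ is nonempty and, for some $C_1$,*

$$\mathrm{dist}(u,S)\le C_1(\phi(u)-\eta)_+\qquad(u\in U).\tag{18}$$

*This holds in particular if, for every $x\in X$, some $y\in[-1,1]^m$ satisfies (2) strictly. Then the algorithm with $\varepsilon=0$ stops for all $c$ outside the zero set of a nonzero polynomial.*

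*(d) Under (P), for $0<p<1$, the following holds with probability at least $1-p$. The algorithm with $\varepsilon=0$ returns the exact global minimizer after at most*

$$C\,n\Lambda\Big(\frac{9000\,nk^2}{\sigma^2p^2}\Big)^n$$

*iterations. Each iteration solves at most two LMI problems, each with at most $C4^n(N+k)\Lambda$ variables and rows. Here $C$ is an absolute constant.*

**Proof:** (a) Apply Lemma 2 with $w=1$ and $\hat y=0$. By (9), a rectangle of level $\ell$ with a finite bound satisfies

$$\phi(u_M)\le\eta+2n2^{-\ell}.\tag{19}$$

For $\varepsilon>0$, only rectangles of level below $\ell_0=\lceil\log_2(2n/\varepsilon)\rceil$ can be bisected. There are $2^{n\ell_0}-1$ of them, which gives the count.

In an infinite run, the levels of the selected rectangles tend to infinity. By (19) and (12), every cluster point of $u_{M_\nu}$ is feasible and costs at most $f^*$. Compactness of $U$ gives the remaining claims.

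(b) Take the polynomial $\Pi$ constructed before Lemma 5, and suppose that a run with $\Pi(c,\eta)\ne0$ is infinite. By (a), the problem is feasible, so it has a unique minimizer $u^*$ and (D) holds. Again by (a), $u_{M_\nu}\to u^*$, and the diameters of $M_\nu$ tend to zero. Eventually Proposition 2 applies to $M_\nu$, by (12). The algorithm then stops in Step 3, a contradiction.

(c) Inequality (18) gives (G) at every minimizer, with $\alpha=0$ and $K=C_1|c|$. Multipliers therefore exist by Lemma 3. The minimizer is unique wherever the concave function $c\mapsto f^*$ is differentiable, hence almost everywhere. So the slice of $\Omega$ at this $\eta$ has full measure. By semialgebraicity, uniqueness and (D) hold outside the zero set of a nonzero polynomial in $c$, and the proof of (b) applies.

Under the strict feasibility assumption, compactness gives $\omega>0$ such that every $x$ has a $y^0\in[-1,1]^m$ with $\phi(x,y^0)\le\eta-\omega$. If $\phi(x,y)=\eta+t$ with $t>0$, moving $y$ the fraction $t/(t+\omega)$ of the way to $y^0$ restores feasibility. This proves (18) with $C_1=2\sqrt m/\omega$.

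(d) Work on the event of Lemma 5, where $\kappa=640k^2/(\sigma p)^2$. Let $r$ be given by Proposition 2, and let $\ell_*$ be the least integer with

$$(6n\kappa+2)2^{-\ell_*}\le r.$$

Then $\ell_*=O(\Lambda)$. By Proposition 1, a selected rectangle of level $\ell_*$ lies within sup-norm distance $r$ of $x^*$. By Proposition 2, its selection stops the algorithm. No higher level is therefore created, and Proposition 1 bounds the number of iterations by $(\ell_*+1)\,n(14n\kappa)^n$.

Finally, (11) gives $2^d=O(\Lambda)$. The LMIs in Lemma 1 have $(m+1)\binom{n+d+2}{n}\le(m+1)2^{n+d+2}$ variables and at most $2^n(N'+2m)2^{n+d}$ rows. □

**Remarks.** Parts (a)–(c) do not use Proposition 1, so they also hold with the constant degree $d=4$. The growth of $d$ in (11) is used only in (d).

The polynomial $\Pi(\cdot,\eta)$ vanishes identically for at most finitely many $\eta$. For every other margin, the algorithm is finite for almost every cost.

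The radius $r$ guaranteed above may be exponentially small in the dimensions. The iteration count is still polynomial for fixed $n$, because Proposition 1 bounds the work at each level, so that only $\log(1/r)$ enters.

## 5 Examples and a robust control problem

The first two examples are written in convenient coordinates. An affine rescaling brings them to the form (1)–(3).

**Constant multipliers fail on an open set of data.** Consider

$$\min\ \sum_{i=1}^n(a_ix_i+b_iy_i):\qquad 1-x_iy_i\le\eta,\quad x_i,y_i\in[1/4,4],$$

where $a_i$, $b_i$ and $h:=1-\eta$ lie in $(0.9,1.1)$. The minimizer has $x_i^*=\sqrt{b_ih/a_i}$. Near $x^*$, the optimal cost for fixed $x$ is $f(x)=\sum_i(a_ix_i+b_ih/x_i)$. Hence $f\le f^*+O(\varepsilon)$ on the cube $Y_\varepsilon=\{\|x-x^*\|_\infty\le\sqrt\varepsilon\}$.

The terms that [23] attaches to the bounds on $y$ are nonpositive when those bounds hold. Its lower bound on $M$ is therefore at most

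$$\psi_M^0=\sup_{z\ge0}\ \min_{x\in M,\ y\in[1/4,4]^n}\ \sum_i\big(a_ix_i+b_iy_i+z_i(h-x_iy_i)\big).$$

Let $M\cap Y_\varepsilon$ be nonempty, with centre $\bar x$ and half-edges $\delta_i$. Consider the two points

$$x_i^\pm=\bar x_i\pm\delta_i,\qquad y_i^\pm=\frac{h-\delta_i/4}{\bar x_i}\pm\frac14.$$

For small $\varepsilon$, both are allowed in the inner minimum, and the average of $x_i^\pm y_i^\pm$ is $h$. Averaging the Lagrangian over them gives

$$\psi_M^0\le f(\bar x)-\sum_i\frac{b_i\delta_i}{4\bar x_i}.$$

Thus $\psi_M^0\ge f^*-\varepsilon$ forces every $\delta_i$ to be $O(\varepsilon)$. Comparing volumes, at least a constant times $\varepsilon^{-n/2}$ such rectangles are needed to cover $Y_\varepsilon$. For all these data, the algorithm of [23] needs at least this order of iterations, and it never stops at $\varepsilon=0$.

**The exceptional set cannot be removed.** Put $t=x-1/3$ and consider

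$$\min\ y_2:\qquad t(1-y_1)\le y_2,\quad -ty_1\le y_2,\quad x,y_2\in[-1,1],\quad y_1\in[0,1].$$

For every $x$, the problem is strictly feasible and has value zero.

Let $M$ contain $1/3$ in its interior, and suppose $\psi_M=0$ for some degree $d$. For each $\gamma<0$, (7) gives polynomials $z_1,z_2\ge0$ on $M$, of degree at most $d$, such that

$$y_2(1-z_1-z_2)+z_1t(1-y_1)-z_2ty_1\ge\gamma$$

for all $x\in M$ and all $y$ in its box. Minimize over $y_2$, taking $y_1=1$ when $t>0$ and $y_1=0$ when $t<0$. This gives

$$|1-z_1-z_2|+tz_2\le|\gamma|\quad(t>0),\qquad |1-z_1-z_2|+|t|z_1\le|\gamma|\quad(t<0).$$

As $\gamma\to0$, $z_1$ tends to $1$ where $t>0$ and to $0$ where $t<0$. This is impossible for polynomials of bounded degree, so $\psi_M<0$.

Bisection never cuts at $1/3$. The selected bound is therefore always negative, and the algorithm with $\varepsilon=0$ does not stop, whatever degrees are used.

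**Structure and controller design.** In the $\mathcal H_\infty$ problem of [23, Section 5], $n$ structural parameters enter the state matrix affinely. The remaining variables are the performance level and two symmetric matrices of the plant order $q$. Thus $m=q(q+1)+1$, and $N=O(q)$ for fixed numbers of inputs and outputs. Impose bounds on these variables, and let the normalized cost and margin follow (P). For fixed $n$, Theorem 1(d) gives the exact optimum of this perturbed design problem with probability at least $1-p$. The number and size of the LMI problems are polynomial in $q$, $1/\sigma$ and $1/p$.

## 6 Concluding remarks

For BMI problems with bounded variables, multipliers of degree four in the complicating variables turn the asymptotic convergence of Lagrangian dual branch and bound into finite termination for generic cost and margin. With a degree growing logarithmically in the level, the method has a smoothed polynomial bound when the number of complicating variables is fixed. These results count exact LMI solutions, not bit operations. The exponents in Theorem 1(d) are not claimed to be optimal, and the numerical performance of the method has not been tested.

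## References

[1] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry* (2nd edition), Springer, 2006.

[2] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Computing* 35(2006), 855-881.

[3] A. Ben-Tal, G. Eiger, V. Gershovitz, Global minimization by reducing the duality gap, *Mathematical Programming* 63(1994), 193-212.

[4] P.-A. Bliman, An existence result for polynomial solutions of parameter-dependent LMIs, *Systems & Control Letters* 51(2004), 165-169.

[5] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[6] S. Burer, D. Vandenbussche, A finite branch-and-bound algorithm for nonconvex quadratic programming via semidefinite relaxations, *Mathematical Programming* 113(2008), 259-282.

[7] F.H. Clarke, A new approach to Lagrange multipliers, *Mathematics of Operations Research* 1(1976), 165-174.

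[8] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optimization* 26(2016), 513-534.

[9] K. Du, R.B. Kearfott, The cluster problem in multivariate global optimization, *J. of Global Optimization* 5(1994), 253-265.

[10] M. Dür, Dual bounding procedures lead to convergent branch-and-bound algorithms, *Mathematical Programming* 91(2001), 117-125.

[11] D. Henrion, J.B. Lasserre, Convergent relaxations of polynomial matrix inequalities and static output feedback, *IEEE Trans. Automatic Control* 51(2006), 192-202.

[12] L. Huang, J. Nie, Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization, *Mathematical Programming*, 2025.

[13] R. Kannan, P.I. Barton, Convergence-order analysis of branch-and-bound algorithms for constrained problems, *J. of Global Optimization* 71(2018), 753-813.

[14] J.A. Kelner, E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, *Proc. of FOCS*, 2007.

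[15] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. of Global Optimization* 9(1996), 113-119.

[16] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Mathematical Programming* 146(2014), 97-121.

[17] Y. Oishi, Asymptotic exactness of parameter-dependent Lyapunov functions: an error bound and exactness verification, Technical Report NANZAN-TR-2007-02, Nanzan University.

[18] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Parts I-III, *J. Symbolic Computation* 13(1992), 255-352.

[19] C.W. Scherer, C.W.J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, *Mathematical Programming* 107(2006), 189-211.

[20] J.P. Shectman, N.V. Sahinidis, A finite algorithm for global minimization of separable concave programs, *J. of Global Optimization* 12(1998), 1-36.

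[21] D.A. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51(2004), 385-463.

[22] K. Tso, On an Aleksandrov-Bakel'man type maximum principle for second-order parabolic equations, *Comm. Partial Differential Equations* 10(1985), 543-553.

[23] H.D. Tuan, P. Apkarian, Y. Nakashima, A new Lagrangian dual global optimization algorithm for solving bilinear matrix inequalities, *Int. J. Robust and Nonlinear Control* 10(2000), 561-578.

[24] H. Tuy, On solving nonconvex optimization problems by reducing the duality gap, *J. of Global Optimization* 32(2005), 349-365.

[25] *Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy*, preprint, arXiv:2612.20930, 2026.
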